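\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Contract Scheduling With Late Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contract scheduling turns an algorithm that must be told its running time into an interruptible one. A correct prediction $\tau$ of the interruption time lowers the acceleration ratio from 4 to 2, at no cost in robustness, if it is available when the schedule starts. We ask how late it may arrive. We consider deterministic schedules that start at time 0 and can be interrupted from time 1 on, and we measure consistency for large $\tau$. If the prediction is announced by time $\tau^\theta$, the optimal consistency at robustness 4 is exactly $\max\{2,4\theta\}$. We also find the optimum at robustness 4 when the prediction can be revised any given number of times, and when it consists of late answers to binary queries. With unlimited revisions, the optimum is determined by Kantorovich's constant if only expired predictions are replaced, and by Specht's ratio otherwise. Whenever this optimum exceeds 2, always re-optimizing for the latest prediction has consistency 4. For fixed robustness $r>4$, we show that announcing the prediction by time $\tau/\lambda$ adds $\Theta(\lambda^{-\gamma})$ to the consistency, for an explicit exponent $\gamma=\gamma_r$.
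\end{abstract}

\section{Introduction}

Systems for tasks such as diagnosis and planning must often answer at a moment that they do not choose. A \emph{contract} algorithm is poorly suited to this: it receives its running time as input, and may return nothing useful if stopped earlier. Russell and Zilberstein~\cite{RZ} showed how to make it \emph{interruptible}, by running it repeatedly with increasing running times. Each execution is a \emph{contract}, and the sequence of executions is a \emph{schedule}. If $\ell(T)$ is the length of the longest contract completed by time $T$, the \emph{acceleration ratio} of the schedule is
\[
\sup_{T\ge1}\ \frac{T}{\ell(T)}.
\]
Doubling the length each time gives ratio 4, which is optimal for deterministic schedules.

Angelopoulos and Kamali~\cite{AK} gave the scheduler a prediction $\tau$ of the interruption time. The \emph{consistency} of a schedule is its ratio when the prediction is correct, and its \emph{robustness} is its ratio when the prediction is arbitrary. They showed that the best consistency at robustness $r\ge4$ is
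\[
c_r=\frac{r-\sqrt{r^2-4r}}{2},\qquad\text{attained by an exponential schedule of base}\qquad b_r=\frac{r+\sqrt{r^2-4r}}{2}.
\]
In particular, consistency 2 is compatible with robustness 4. Their schedule rescales \emph{all} contracts, including the first, so that one of them ends at $\tau$. It therefore needs the prediction before any work is done.

\subsection{Our setting: predictions with limited notice}

The motivating example in~\cite{AK} is a diagnostic system that will be consulted before a planned surgery. Such a system may well be running before the date is set, and the date may then be moved. The contracts already executed cannot be rescaled, and the robustness requirement limits how fast the remaining ones can be shifted. How much notice does a schedule need in order to use a prediction?

An \emph{announcement} is a pair $(a,\tau)$: at time $a\ge1$, the scheduler is told that the interruption is predicted for time $\tau>a$. A deterministic \emph{policy} chooses contracts based on the announcements made so far. It may stay idle or abort a contract, although our upper bounds use neither option. We consider two kinds of \emph{notice}: $a\le\tau^\theta$ for a given $\theta\in(0,1)$, and $a\le\tau/\lambda$ for a given $\lambda>1$.

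An \emph{instance} is a finite, possibly empty, sequence of announcements $(a_j,\tau_j)$ with $a_1<a_2<\cdots$, each with the required notice. There are at most $N$ of them, where $N\in\{1,2,\dots,\infty\}$ is known. In the \emph{sequential} model, a prediction is replaced only once it has expired, that is, $a_{j+1}\ge\tau_j$. In the \emph{unrestricted} model, it can be replaced at any time. The models coincide for $N=1$.

A policy is \emph{$r$-robust} if $T/\ell(T)\le r$ on every instance and for every $T\geq1$. Its \emph{consistency} is
\[
\limsup_{\tau\to\infty}\ \sup\left\{\frac{\tau}{\ell(\tau)}\ :\ \text{instances whose last prediction is }\tau\right\}.
\]
Thus robustness is required at all times, whereas consistency is asymptotic. The policy is not told whether the current prediction will be the last.

\subsection{Results}

We first consider robustness 4 and notice $a\le\tau^\theta$. For a single prediction, the optimal consistency is $\max\{2,4\theta\}$ (Theorem~\ref{thm:single}). Hence a prediction announced by time $\sqrt\tau$ is as good as one known from the start, and no larger exponent has this property. In contrast, notice by any constant factor is worthless. We extend the result to predictions with a known error bound.

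Our main result gives the optimal consistency for every $\theta$ and $N$, in both models of revision (Theorem~\ref{thm:main}). For $N=\infty$, it is the larger of 2 and
\[
\frac{16\,\theta}{(1+\theta)^2}\quad\text{(sequential)},\qquad\qquad
\frac{4e\,\theta^{1/(1-\theta)}\ln(1/\theta)}{1-\theta}\quad\text{(unrestricted)}.
\]
Both expressions are below 4. Thus a prediction remains useful after any number of false alarms, provided that the policy holds something back. Indeed, whenever the optimum for $N=\infty$ exceeds 2, a policy that always re-optimizes for the latest prediction has consistency 4 (Proposition~\ref{prop:myopic}).

For $n$ binary queries that are all answered by time $T^\theta$, the optimal consistency at robustness 4 is $\max\{2^{1+1/2^n},4\theta\}$ (Theorem~\ref{thm:binary}).

Last, we consider $r>4$ and notice $a\le\tau/\lambda$. Let $\gamma_r=1-\ln c_r/\ln b_r$. For every $N$ and in both models, the optimal consistency is $c_r+\Theta(\lambda^{-\gamma_r})$, with constants that depend only on $r$ (Theorem~\ref{thm:order}). We do not determine its exact value for fixed $r>4$. However, as $r$ decreases to 4 with $\lambda^{-\gamma_r}=\theta$ fixed, it converges to the value found for $r=4$ (Theorem~\ref{thm:limit}).

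\paragraph{Other related work}
The closest earlier work is that of Angelopoulos and Simon~\cite[Section 4.1]{AS}, who consider contract scheduling with updated predictions. There the goal, at each update, is a continuation that remains $r$-robust and minimizes the consistency for the new prediction. We ask instead what can be guaranteed as a function of the notice, when further updates must be anticipated. To our knowledge, this question has not been studied. Proposition~\ref{prop:myopic} shows that the two objectives call for different policies.

Other work on contract scheduling with predictions treats noisy queries~\cite{AAK}, distributional and multiple advice~\cite{ABDS}, and randomization~\cite{ZDDPA}, with the prediction given at the outset. Soft deadlines~\cite{ALH} provide a grace period after an actual interruption, rather than a warning that may be false. For one-way trading, a Pareto-optimal algorithm can receive its prediction during the execution~\cite{EADL}. The timing of a paid prediction is studied in~\cite{DNS}.

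We use two known ideas. Analyzing a robustness constraint through its linear recurrence is classical in search theory; see, e.g.,~\cite{BN}. Schedules that make each contract as long as robustness allows appear in~\cite{AJ}, and bounds on the growth of robust schedules are given in~\cite{AAK}.

\subsection{Preliminaries}

We write $b=b_r$, $c=c_r$ and $\beta=b/c$. Then $b+c=bc=r$, and so $1/b+1/c=1$. By $\log$ we mean the logarithm to base 2.

The \emph{run} of a policy on an instance is its execution in the absence of an interruption. In lower bounds, we disregard every contract that is aborted or is no longer than an earlier completed one. We number the others so that contract 1 is the last one completed by time 1. Let $x_i$ be the length of contract $i$, let $S_i$ be its completion time, and put $S_0=0$. Then $x_i\le S_i-S_{i-1}$, and the run is $r$-robust if and only if $S_{i+1}\le rx_i$ for all $i\ge1$ (with $S_1\le1<S_2$). In this case $1/r\le S_1\le1$.

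We describe a run by its \emph{levels} $z_i$, viewed as a function of a \emph{clock} $t_i$:
\[
z_i=\frac{S_i}{c^i},\qquad t_i=1+\beta+\dots+\beta^{i-1},\qquad z_0=t_0=0.
\]
For $i\ge1$, define the \emph{slope} $p_i$, the \emph{reserve} $\sigma_i$, and the relative clock step $\delta_i$ by
\[
p_i=\frac{z_i-z_{i-1}}{t_i-t_{i-1}},\qquad \sigma_i=\frac{p_it_i}{z_i},\qquad \delta_i=1-\frac{t_{i-1}}{t_i}.
\]
The sequence $\delta_i$ decreases to $1-1/\beta$, and $z_{i-1}=(1-\sigma_i\delta_i)z_i$. A \emph{plan} is a sequence of levels with $z_1=1/c$ and $p_1\ge p_2\ge\dots\ge0$. To execute it is to run contracts back to back, with completion times $S_i=c^iz_i$.

\begin{lemma}\label{lem:concave}
Every $r$-robust run satisfies $p_1\ge p_2\ge\dots\ge0$. Hence $z_i$ is non-decreasing, $z_i/t_i$ is non-increasing, and $\sigma_i\in[0,1]$. Moreover,
\begin{equation}\label{eq:length}
x_i\le S_i\left(\frac1b+\frac{\sigma_i\delta_i}{c}\right).
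\end{equation}
Conversely, the execution of any plan is $r$-robust, and satisfies $x_i\ge S_i/b$.
\end{lemma}

\begin{proof}
We have $p_i=(S_i-cS_{i-1})/(cb^{i-1})$. Thus $p_{i+1}\le p_i$ is equivalent to $S_{i+1}\le r(S_i-S_{i-1})$, which holds in every $r$-robust run. A negative slope would then make the levels eventually negative, because $t_i\to\infty$. So the levels are a non-decreasing concave function of the clock that vanishes at 0. Next, $S_i-S_{i-1}=S_i(1-(1-\sigma_i\delta_i)/c)$, which is the right-hand side of~\eqref{eq:length}.

In the execution of a plan, $x_i=S_i-S_{i-1}$. The same identities give $S_{i+1}\le rx_i$ and $x_i\ge S_i/b$. Robustness follows since $S_1=1$ and $\ell(T)\ge x_i$ for $T\ge S_i$.
\end{proof}

When a plan is executed, the contract \emph{running} at time $a\ge1$ is the one with $S_{k-1}\le a<S_k$. Robustness gives $S_k\le ra$.

For $r=4$, we have $b=c=2$, $t_i=i$ and $\delta_i=1/i$. Lemma~\ref{lem:concave} gives $1/8\le z_i\le i/2$, so every 4-robust run satisfies
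\begin{equation}\label{eq:four}
\log S_i=i+O(\log i),\qquad S_{i+1}\ge2S_i,\qquad x_i\le\left(1+\frac1i\right)\frac{S_i}2,
\end{equation}
with an absolute implied constant.

As in~\cite{AK}, our schedules have a first contract, and this matters for $r=4$. If one uses bi-infinite schedules instead, every 4-robust schedule is a scaled doubling schedule~\cite[Proposition 1]{ABDS}, and nothing can be changed once it has started.

\section{Interruption time as a late prediction}\label{sec:single}

In this section $r=4$ and $N=1$. By Lemma~\ref{lem:concave}, the level can grow by a factor between 1 and $m/k$ from contract $k$ to contract $m$. A factor of 2 is needed to place a completion at an arbitrary time. This suggests that the number of contracts must double between the announcement and the predicted time.

\begin{theorem}\label{thm:single}
For a single prediction with notice $a\le\tau^\theta$, the optimal consistency of a 4-robust policy is $\max\{2,4\theta\}$. One policy attains it for all $\theta\in(0,1)$.
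\end{theorem}

\begin{proof}
For $\kappa\in[1,\infty]$, let $X_\kappa$ be the plan with $z_i=\min\{i,\kappa\}/2$. The policy starts with $X_\infty$, whose contracts have lengths $1,3,8,20,\dots$. Suppose that $(a,\tau)$ is announced while contract $k$ is running. If $\tau<S_k$, the policy ignores it; this happens only for bounded $\tau$, since $S_k\le4\tau^\theta$. Otherwise, let $m\ge k$ be the largest index with $2^{m-1}k\le\tau$, and switch to $X_\kappa$ with $\kappa=\tau/2^{m-1}$. This is possible because $\kappa\ge k$, so the two plans agree up to contract $k$.

We get $S_m=\min\{\tau,2^{m-1}m\}$ and $\tau<2^mk$. Since $x_m\ge S_m/2$, it follows that $\tau/\ell(\tau)\le\max\{2,4k/m\}$. Finally, $k\le\theta\log\tau+3$ and $m\ge\log\tau-\log k$, so $k/m\le\theta+o(1)$.

For the lower bound, fix a 4-robust policy and $\epsilon\in(0,1)$. Consider its run without announcements, and a large index $k$. At time $a=S_k+1$, announce the unique $\tau\in[a^{1/\theta},2a^{1/\theta})$ of the form $(1-\epsilon)2^\nu z_k$, with $\nu$ an integer. The first $k$ contracts are unaffected. Let $m$ be the last contract completed by time $\tau$ in the new run. From~\eqref{eq:four}, $m/k\to1/\theta$ as $k\to\infty$.

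By Lemma~\ref{lem:concave}, $z_k\le z_m\le z_km/k$. The first inequality and $S_m\le\tau$ force $m\le\nu-1$. The second then gives $S_m\le2^{\nu-1}z_km/k$. Using~\eqref{eq:four} again,
\[
\frac{\tau}{\ell(\tau)}\ge(2-o(1))\frac{\tau}{S_m}\ge\max\{2,4(1-\epsilon)\theta\}-o(1).\qedhere
\]
\end{proof}

For any constant $\lambda$, the instances of the lower bound satisfy $a\le\tau/\lambda$ once $k$ is large. Letting $\theta\to1$, we see that notice by a constant factor leaves the consistency at 4.

Next, suppose that $T\in[\tau(1-H),\tau(1+H)]$ for a known $H<1$, as for the $H$-aware schedules of~\cite{AK}. We measure the notice from the start of this interval.

\begin{corollary}\label{cor:error}
Suppose that a single prediction is announced at a time $a\le(\tau(1-H))^\theta$. The best ratio that a 4-robust policy can guarantee for all $T\in[\tau(1-H),\tau(1+H)]$, as $\tau\to\infty$, is
\[
\min\left\{4,\ \max\{2,4\theta\}\cdot\frac{1+H}{1-H}\right\}.
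\]
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:single} to the prediction $\tau'=\tau(1-H)$. Conversely, by the same theorem, every policy has instances with arbitrarily large $\tau'$ and $\tau'/\ell(\tau')\ge\max\{2,4\theta\}-o(1)$. If no contract completes in $(\tau',\tau(1+H)]$, take $T=\tau(1+H)$. If some contract $i+1$ does, let $T$ increase to $S_{i+1}$. The ratio tends to $S_{i+1}/x_i$, which is at least $4/(1+1/i)$ by~\eqref{eq:four}.
\end{proof}

\section{Revised predictions}\label{sec:revised}

The policy of Theorem~\ref{thm:single} lets its slope drop to 0. Since slopes never increase, it cannot react to any later announcement. We now determine how much reserve a policy should keep.

For $L\ge1$ and $s\in[0,1]$, define
\[
U_L(s)=1-s+sL,\qquad
G_L(s)=\begin{cases}(1-s+s/L)^{-1}&\text{in the sequential model},\\ L^s&\text{in the unrestricted model.}\end{cases}
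\]
These are the weighted arithmetic, harmonic and geometric means of 1 and $L$. They are continuous and non-decreasing in both arguments. For finite $N$, let
\[
Q_N(L)=\max_{1\ge s_0\ge s_1\ge\dots\ge s_N\ge0}\ \min_{1\le j\le N}\ \frac{U_L(s_{j-1})}{G_L(s_j)},
\qquad\text{and let}\qquad
Q_\infty(L)=\max_{0\le s\le1}\frac{U_L(s)}{G_L(s)}.
\]
We treat $N=\infty$ as the case in which all the $s_j$ are equal.

\begin{theorem}\label{thm:main}
Let $\theta\in(0,1)$, $\Lambda=1/\theta$ and $N\in\{1,2,\dots,\infty\}$. In both models, the optimal consistency of a 4-robust policy with notice $a\le\tau^\theta$ is $\max\{2,\,4/Q_N(\Lambda)\}$.
\end{theorem}

We have $Q_1(\Lambda)=\Lambda$, in agreement with Theorem~\ref{thm:single}. In the sequential model, $s_0=1$, $s_1=1/2$, $s_2=0$ give $Q_2(\Lambda)=(\Lambda+1)/2$. For $N=\infty$ we obtain two classical constants, due to Kantorovich~\cite{K} and Specht~\cite{Sp}.

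\begin{corollary}\label{cor:constants}
In the sequential and the unrestricted model, respectively,
\[
Q_\infty(\Lambda)=\frac{(\Lambda+1)^2}{4\Lambda}\qquad\text{and}\qquad Q_\infty(\Lambda)=\frac{(\Lambda-1)\Lambda^{1/(\Lambda-1)}}{e\ln\Lambda}.
\]
Thus, with unlimited revisions, a 4-robust policy can have consistency 2 if and only if $\theta\le3-2\sqrt2$ in the sequential model, and $\theta\le\theta^*\approx0.0866$ in the unrestricted model.
\end{corollary}

\begin{proof}
In the sequential model, $U_\Lambda(s)/G_\Lambda(s)=1+s(1-s)(\Lambda-1)^2/\Lambda$, which is maximized at $s=1/2$. In the unrestricted model, the concave function $\ln U_\Lambda(s)-s\ln\Lambda$ is maximized at $s=1/\ln\Lambda-1/(\Lambda-1)\in(0,1)$. Both maxima increase with $\Lambda$, and the thresholds solve $Q_\infty(1/\theta)=2$.
\end{proof}

We first outline the proof of Theorem~\ref{thm:main}. While the clock advances by a factor $L$, a run with reserve $s$ can raise its level by a factor of at most $U_L(s)$. If it must retain reserve $s'$, it has to raise its level by about $G_L(s')$ at least. The reserve is needed only at the end in the sequential model, and throughout in the unrestricted model. The quotient $U_L(s)/G_L(s')$ is therefore the range over which a completion time can be moved. We state the next three lemmas for all $r\ge4$, for use in Section~\ref{sec:large}.

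\begin{lemma}\label{lem:range}
Let $k<m$ and $L=t_m/t_k$. Every $r$-robust run satisfies
\[
(1-\sigma_m+\sigma_m/L)^{-1}\le\frac{z_m}{z_k}\le U_L(\sigma_k).
\]
If $\sigma_i\ge s$ for all $k<i\le m$, then also $z_m/z_k\ge L^{s(1-\delta_k)}$. Moreover, for $s\ge s'$, the quotient $U_L(s)/G_L(s')$ is non-decreasing in $L$, and hence at least 1.
\end{lemma}

\begin{proof}
Concavity gives $p_m(t_m-t_k)\le z_m-z_k\le p_k(t_m-t_k)$, which is the first claim. For the second, note that $z_i/z_{i-1}=(1-\sigma_i\delta_i)^{-1}\ge e^{s\delta_i}$. We also have $\delta_i\ge(1-\delta_i)\ln(t_i/t_{i-1})$ and $\delta_i\le\delta_k$. Multiplying over $i$ proves the claim.

In the sequential model, the derivative of the quotient is $s(1-s')-(1-s)s'/L^2\ge s-s'$. In the unrestricted model, its logarithmic derivative is $s/U_L(s)-s'/L\ge(s-s')/L$.
\end{proof}

The following lemma shows how to respond to one announcement.

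\begin{lemma}\label{lem:steer}
Let $0\le s'\le s\le1$. Suppose that the first $k$ contracts of a plan are fixed, with $\sigma_k\ge s$, and let $\tau\ge S_k$. There are a plan that extends them and an index $m\ge k$ with $S_m\le\tau$, such that:
\begin{enumerate}
\item[(i)] $\sigma_i\ge s'$ for all $i\ge m$ in the sequential model, and for all $i\ge k$ in the unrestricted model;
\item[(ii)] with $L=t_{m+1}/t_k$, we have $\tau<c^{m+1-k}LS_k$ and
\[
\frac{\tau}{\ell(\tau)}\le b\cdot\max\left\{1,\ \frac{c}{1-\delta_{m+1}}\cdot\frac{G_L(s')}{U_L(s)}\right\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{high} plan keeps the slope $p_k$ forever; let $\overline z_i$ be its levels. Along any constant slope $p\geq0$, the quantity $pt_i-s'z_i$ is non-decreasing. Hence the high plan has reserve at least $s'$ for all $i\ge k$.

For each $m\ge k$, we also define a \emph{low} plan that satisfies (i), and denote its $m$-th level by $\underline z_m$. In the sequential model, it continues with the constant slope
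\[
\frac{s'z_k}{t_m-s'(t_m-t_k)}\le\frac{s'z_k}{t_k}\le p_k.
\]
Then $\underline z_m=z_kG_{t_m/t_k}(s')$, and the reserve is at least $s'$ from contract $m$ on. In the unrestricted model, it continues with $z_i=z_{i-1}/(1-s'\delta_i)$, so that $\sigma_i=s'$ for $i>k$. Here $z_i/t_i$ is non-increasing. Therefore the slopes $s'z_i/t_i$ are non-increasing and at most $p_k$, and this is a plan. Since $1-s'\delta_i\ge(1-\delta_i)^{s'}$, we have $\underline z_m\le z_kG_{t_m/t_k}(s')$ in this model too.

Both concavity and the conditions $p_it_i\ge s'z_i$ are linear in the levels. Thus every convex combination of the high and the low plan is a plan that satisfies (i), and $S_m$ can be given any value in $[c^m\underline z_m,c^m\overline z_m]$. Let $m$ be the largest index with $c^m\underline z_m\le\tau$, and choose $S_m=\min\{\tau,c^m\overline z_m\}$. Then
\[
\tau<c^{m+1}z_kG_L(s'),\qquad\qquad \overline z_m\ge(1-\delta_{m+1})\overline z_{m+1}\ge(1-\delta_{m+1})z_kU_L(s).
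\]
Together with $G_L(s')\le L$ and $x_m\ge S_m/b$, these inequalities give (ii).
\end{proof}

Given $s_0\ge s_1\ge\cdots$, we define the policy \textsc{Steer} as follows. It starts with the plan of constant slope, whose reserve is always 1. Suppose that the $j$-th announcement $(a,\tau)$ arrives while contract $k$ is running. If $\tau<S_k$, it keeps the slope $p_k$. Otherwise, it applies Lemma~\ref{lem:steer} with $s=s_{j-1}$ and $s'=s_j$.

The hypothesis $\sigma_k\ge s_{j-1}$ follows by induction from (i). In the sequential model, this uses the fact that the next announcement comes no earlier than $\tau\ge S_m$. Since \textsc{Steer} always executes a plan, it is $r$-robust.

We now turn to the negative side, where we extract the numbers $s_j$ from an arbitrary $r$-robust policy. Let $h$ be an instance with at most $j$ announcements, and let $k$ be a contract in the run on $h$. We call $(h,k)$ a \emph{$j$-state} if all predicted times in $h$ (sequential model), or all announcement times in $h$ (unrestricted model), are at most $S_k$. Define
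\[
s_j=\lim_{K\to\infty}\ \inf\{\sigma_k\ :\ (h,k)\text{ is a $j$-state and }k\ge K\}.
\]
Then $1\ge s_0\ge s_1\ge\dots\ge0$. For $N=\infty$, we drop the bound on the number of announcements, so that all the $s_j$ are equal.

\begin{lemma}\label{lem:barrier}
Fix $j\ge1$ with $j\le N$, and $\epsilon\in(0,1)$. Put $s^+=\min\{1,s_{j-1}+\epsilon\}$ and $s^-=\max\{0,s_j-\epsilon\}$. There are $(j-1)$-states $(h,k)$, with $k$ arbitrarily large, that have the following property.

Let $a=S_k+1$, and let $\tau_0$ be the earliest prediction that can be announced at time $a$. When $(a,\tau)$ is appended to $h$, let $m$ be the last contract completed by time $\tau$. Suppose that $1\le L_1\le t_{m+1}/t_k\le L_2$ for all $\tau\in[\tau_0,c\tau_0)$, and put
\[
g=(1-\delta_k)\,G_{L_1}(s^-)^{1-\delta_k},\qquad u=U_{L_2}(s^+).
\]
Then the unique $\tau\in[\tau_0,c\tau_0)$ of the form $(1-\epsilon)c^\nu gz_k$, with $\nu$ an integer, satisfies
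\[
\frac{\tau}{\ell(\tau)}\ge\frac{\max\{1,(1-\epsilon)cg/u\}}{1/b+\delta_k/c}.
\]
\end{lemma}

\begin{proof}
Choose $(h,k)$ with $\sigma_k\le s^+$. Take $k$ so large that $cS_k\ge a$, and that every $j$-state of index at least $k$ has reserve at least $s^-$. Let $h'$ be the extended instance. The runs on $h$ and $h'$ share their first $k$ contracts, so Lemma~\ref{lem:range} gives $z_m\le z_{m+1}\le uz_k$.

In the sequential model, $(h',m+1)$ is a $j$-state because $S_{m+1}>\tau$. In the unrestricted model, $(h',i)$ is a $j$-state for all $i>k$, because $S_{k+1}\ge cS_k\ge a$. In both cases, Lemma~\ref{lem:range} gives $z_{m+1}\ge z_kG_{L_1}(s^-)^{1-\delta_k}$. Since $z_m\ge(1-\delta_{m+1})z_{m+1}$, we obtain $z_m\ge gz_k$.

For the chosen $\tau$, the inequalities $c^mgz_k\le S_m\le\tau$ force $m\le\nu-1$. Hence $S_m\le c^{\nu-1}uz_k$, and $\tau/S_m\ge\max\{1,(1-\epsilon)cg/u\}$. The lemma now follows from~\eqref{eq:length}.
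\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, run \textsc{Steer} with a sequence $(s_j)$ that attains $Q_N(\Lambda)$. Let $(a,\tau)$ be the last announcement, with $\tau$ large. Then $S_k\le4\tau^\theta\le\tau$, so Lemma~\ref{lem:steer} is applied. As $1/2\le z_k\le k/2$, we have $k\le\theta\log\tau+3$, and part (ii) gives $\tau<2^m(m+1)$. Hence $\delta_{m+1}\to0$ and $L=(m+1)/k\ge\Lambda-o(1)$, uniformly over the instances. Part (ii) and the monotonicity in Lemma~\ref{lem:range} now yield $\tau/\ell(\tau)\le\max\{2,4/Q_N(\Lambda)\}+o(1)$.

For the lower bound, apply Lemma~\ref{lem:barrier} with $\tau_0=a^\Lambda$. By~\eqref{eq:four}, we have $m=\Lambda k+O(\log k)$ for all $\tau\in[\tau_0,2\tau_0)$. So we can take $L_1$ and $L_2$ that tend to $\Lambda$ as $k\to\infty$. Letting $k\to\infty$ and then $\epsilon\to0$, we find that the consistency is at least
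\begin{equation}\label{eq:lower}
\max\left\{2,\ \frac{4\,G_\Lambda(s_j)}{U_\Lambda(s_{j-1})}\right\}
\end{equation}
for every $j$. By the definition of $Q_N$, some $j$ makes the second term at least $4/Q_N(\Lambda)$.
\end{proof}

In the sequential model with $N=\infty$, the optimal policy keeps reserve $1/2$, whatever the value of $\theta$. To do so, it may decline to complete a contract at the predicted time even when it could. We next show that this is necessary.

Call a 4-robust policy \emph{myopic} if it runs contracts of increasing lengths without idling or aborting, and after each announcement $(a,\tau)$ it follows a 4-robust continuation of this kind that minimizes $\tau/\ell(\tau)$.

\begin{proposition}\label{prop:myopic}
Let $N=\infty$ and $\Lambda=1/\theta$. In both models, if $Q_\infty(\Lambda)<2$, then every myopic policy has consistency 4 with notice $a\le\tau^\theta$.
\end{proposition}

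\begin{proof}
Let $s$ be the common value of the $s_j$ for this policy. If $s=0$, the claim follows from~\eqref{eq:lower}. Suppose that $s>0$. Since $Q_\infty(\Lambda)<2$, we can fix $\epsilon$ so small that
\[
(1-\epsilon)G_\Lambda(s^-)>1\qquad\text{and}\qquad 2(1-\epsilon)G_\Lambda(s^-)>U_\Lambda(s^+).
\]
Take $(h,k)$ and $\tau=(1-\epsilon)2^\nu gz_k$ as in the lower bound above. Then $g\to G_\Lambda(s^-)$ and $\nu/k\to\Lambda$. By Lemma~\ref{lem:barrier}, the policy has $\tau/\ell(\tau)>2$ for large $k$.

The contract running at time $a$ is contract $k+1$ of the run on $h$. Since $(h,k+1)$ is a state, $\sigma_{k+1}\ge s^-$. Continuing with a constant slope in $[0,p_{k+1}]$ is 4-robust. It can give $z_\nu$ any value between $z_{k+1}=(1+o(1))z_k$ and
\[
z_{k+1}U_{\nu/(k+1)}(s^-)\ge(1-o(1))\,G_\Lambda(s^-)\,z_k.
\]
For large $k$, this range contains $(1-\epsilon)gz_k$. So some continuation has $S_\nu=\tau$, and hence ratio at most 2. This contradicts the assumption that the policy is myopic.
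\end{proof}

\medskip\noindent\textbf{Example.}
The table lists the optimal consistency at robustness 4, rounded to three decimals. Every entry greater than 2 in the last two rows becomes 4 for a myopic policy.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $\theta=0.1$ & $\theta=0.25$ & $\theta=0.5$ & $\theta=0.75$\\
\hline\hline
one prediction & 2 & 2 & 2 & 3\\
two predictions, sequential & 2 & 2 & 2.667 & 3.429\\
unlimited, sequential & 2 & 2.560 & 3.556 & 3.918\\
unlimited, unrestricted & 2.154 & 3.165 & 3.768 & 3.959\\
\hline
\end{tabular}
\end{center}

\section{Late binary predictions}\label{sec:binary}

In this section, the prediction consists of the answers to $n\ge1$ queries of the form ``Is $T\in\mathcal T$?'', where $\mathcal T$ is a subset of the timeline. The queries are posed and answered at a single time $a\le T^\theta$, chosen by the adversary, and they may depend on $a$. Robustness must hold for arbitrary answers. Consistency is evaluated for correct answers, as $T\to\infty$. With answers available from the start, the optimal consistency at robustness 4 is $2^{1+1/2^n}$~\cite{AK}.

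\begin{theorem}\label{thm:binary}
With $n$ binary queries answered by time $T^\theta$, the optimal consistency of a 4-robust policy is $\max\{2^{1+1/2^n},4\theta\}$.
\end{theorem}

\begin{proof}
Let $M=2^n$ and $q=\min\{1/\theta,2^{1-1/M}\}$. The policy starts with the plan $X_\infty$ of Section~\ref{sec:single}. If contract $k$ is running at time $a$, the answers select one of the plans $X_{\kappa_j}$, where $\kappa_j=kq^{j/(M-1)}$ and $0\le j<M$. All these plans agree with $X_\infty$ up to contract $k$, so the policy is 4-robust.

Write $T=2^{m-1}kw$, with $m$ an integer and $w\in[1,2)$. The queries ask for the binary digits of the largest $j<M$ with $q^{j/(M-1)}\le w$. As in Theorem~\ref{thm:single}, $m/k\ge1/\theta-o(1)$, so $\min\{m,\kappa_j\}=(1-o(1))\kappa_j$. Thus contract $m$ of $X_{\kappa_j}$ completes by time $T$, and
\[
\frac{T}{S_m}\le(1+o(1))\max\{q^{1/(M-1)},2/q\}\le(1+o(1))\max\{2^{1/M},2\theta\}.
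\]
The upper bound follows from $x_m\ge S_m/2$.

A policy that is given the predicted time can answer the queries itself. Hence Theorem~\ref{thm:single} gives the lower bound $4\theta$. For the other bound, fix $a=1$, so that there are at most $M$ possible runs. By~\eqref{eq:four}, each completes at most $K+1$ contracts in a window $[T_0,2^KT_0]$. So the window contains an open interval that is free of completions, and whose endpoints have ratio at least $2^{K/(M(K+1)+1)}$. Place $T$ just before its end, apply~\eqref{eq:four}, and let $T_0$ and then $K$ tend to infinity. This gives the bound $2^{1+1/M}$.
\end{proof}

For example, if $\theta\ge1/\sqrt2$, one binary query already achieves consistency $4\theta$, and knowing $T$ exactly would not improve it.

\section{Robustness larger than 4}\label{sec:large}

We now let $r>4$, and consider notice $a\le\tau/\lambda$. Put $\gamma=\gamma_r=1-\ln c/\ln b$, so that $\beta=b^\gamma$ and $c=\beta^{(1-\gamma)/\gamma}$. The clock now grows geometrically, and notice by a constant factor becomes useful.

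\begin{theorem}\label{thm:order}
For every $r>4$ there are constants $A,B>0$ such that, for all $\lambda>1$ and all $N$, and in both models, the optimal consistency of an $r$-robust policy lies between $c_r+A\lambda^{-\gamma_r}$ and $c_r+B\lambda^{-\gamma_r}$.
\end{theorem}

\begin{proof}
For the upper bound, it suffices to treat the unrestricted model with $N=\infty$. We may assume that $\lambda$ exceeds a constant depending on $r$, since otherwise the bound $r$ suffices. Let $y_i=S_i-cS_{i-1}=cb^{i-1}p_i$ and $d=\sqrt r\in(c,b)$. The policy starts with $y_1=1$ and maintains $dy_i\le y_{i+1}\le by_i$, using the factor $b$ by default. Thus it executes a plan, and
\[
y_i\le S_i=\sum_{j\le i}c^{i-j}y_j\le Ky_i,\qquad\text{where }K=\frac d{d-c}.
\]
Fix an integer $J$ with $(b/d)^J\ge Kb$, and suppose that $(a,\tau)$ is announced while contract $k$ is running. For $\mu\in[d,b]$, consider the continuation that uses the factor $\mu$ for $J$ steps and the factor $b$ afterwards. Its completion times $S_m(\mu)$ are continuous in $\mu$. For $m\ge k+J$,
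\[
S_{m+1}(d)\le Kd^Jb^{m+1-k-J}y_k\le b^{m-k}y_k\le S_m(b).
\]
Hence the intervals $[S_m(d),S_m(b)]$, for $m\ge k+J$, cover all times from $S_{k+J}(d)\le Kd^Jra$ on. For $\lambda\ge Kd^Jr$, the policy can therefore choose $\mu$ and $m=k+J+\nu$, with $\nu\ge0$, such that $S_m=\tau$.

Let $D_i=bS_{i-1}-S_i$. The equality $y_{i+1}=by_i$ is equivalent to $D_{i+1}=cD_i$. So $D_m\le c^\nu bKy_{k+J}$, whereas $\tau\ge y_m=b^\nu y_{k+J}$. This gives $D_m\le bKb^{-\gamma\nu}\tau$. Moreover, $\tau\le Kb^{J+\nu}y_k\le Kb^{J+\nu}r\tau/\lambda$, so $b^\nu=\Omega(\lambda)$. We conclude that
\[
x_m=\frac\tau c-\frac{D_m}b\ge\tau\left(\frac1c-O(\lambda^{-\gamma})\right),
\]
which proves the upper bound.

For the lower bound, one announcement suffices. Fix $\alpha>0$, depending only on $r$, such that $1+\alpha\beta^3/(1-1/\beta)<\sqrt b$, and let $\xi=\alpha\lambda^{-\gamma}$. Take a large index $k$ in the run without announcements. At time $a=S_k+1$, announce the unique $\tau\in[\lambda a,b\lambda a)$ such that $\log_b(\tau/S_k)-1/2$ is an integer. Let $m$ be the last contract completed by time $\tau$, and suppose that $\tau/x_m\le c(1+\xi)$. Since $\delta_m\to1-1/\beta$, inequality~\eqref{eq:length} gives
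\[
\frac1{1+\xi}\le\frac{cx_m}{\tau}\le\frac{S_m}\tau\Big(1-(1-\sigma_m)(1-1/\beta)+o(1)\Big)
\]
as $k\to\infty$. Hence $\tau/S_m\le1+\xi+o(1)$ and $(1-\sigma_m)(1-1/\beta)\le\xi+o(1)$.

For $k\le j\le m$, concavity gives $z_mt_j/t_m\le z_j\le(1-\sigma_m)z_m+z_mt_j/t_m$. Since $c^jt_j=(1+o(1))b^j/(\beta-1)$, this means that
\[
(1-o(1))S_m\le b^{m-j}S_j\le(1+o(1))\big(1+(1-\sigma_m)\beta^{m-j}\big)S_m.
\]
Let $\nu=\lceil\log_b\lambda\rceil+2$ and $j=\max\{k,m-\nu\}$, so that $\beta^{m-j}\le\beta^3\lambda^\gamma$. By the choice of $\alpha$, for large $k$ we get
\[
\tau/\sqrt b<b^{m-j}S_j<\tau\sqrt b.
\]
If $j=k$, this contradicts the choice of $\tau$. Otherwise, $b^{m-j}S_j\ge b^2\lambda S_k>\tau\sqrt b$, again a contradiction. Thus the consistency is at least $c(1+\xi)$.
\end{proof}

For example, if $r=9/2$, then $b=3$ and $c=3/2$, and the optimal consistency is $3/2+\Theta(\lambda^{-\log_32})$.

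For fixed $r>4$, revisions affect only the constant factor in Theorem~\ref{thm:order}. As $r$ approaches 4, we can again determine their exact cost.

\begin{theorem}\label{thm:limit}
Fix $\Lambda>1$, $N$, and either model. As $r\downarrow4$, the optimal consistency of an $r$-robust policy with notice $a\le\tau/\lambda$, where $\lambda=\Lambda^{1/\gamma_r}$, tends to $\max\{2,4/Q_N(\Lambda)\}$.
\end{theorem}

\begin{proof}
As $r\downarrow4$, we have $b,c\to2$, $\beta\to1$, $\gamma\to0$ and $\lambda\to\infty$. For $m\ge k$ and $L=t_{m+1}/t_k$, we have $L\ge\beta^{m+1-k}$, and therefore
\begin{equation}\label{eq:clock}
c^{m+1-k}L\le L^{1/\gamma}.
\end{equation}

For the upper bound, run \textsc{Steer} with a sequence that attains $Q_N(\Lambda r^{-\gamma})$. At the last announcement, $\tau/S_k\ge\lambda/r\geq1$. Lemma~\ref{lem:steer}(ii) and~\eqref{eq:clock} give $L\ge(\lambda/r)^\gamma=\Lambda r^{-\gamma}$. As $\tau\to\infty$, we have $m\to\infty$ and $1-\delta_{m+1}\to1/\beta$. So the consistency is at most $\max\{b,b^2/Q_N(\Lambda r^{-\gamma})\}$, which has the required limit because $Q_N$ is continuous.

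For the lower bound, apply Lemma~\ref{lem:barrier} with $\tau_0=\lambda a$ and $k$ large. Since $\lambda S_k\le\tau<S_{m+1}\le c^{m+1-k}LS_k$, inequality~\eqref{eq:clock} allows us to take $L_1=\Lambda$. In the other direction, $c^{m-k}S_k\le\tau<c\lambda a\le c^2\lambda S_k$. Raising $c^{m+1-k}\le c^3\lambda$ to the power $\gamma/(1-\gamma)$ gives $\beta^{m+1-k}\le\beta^3\Lambda^{1/(1-\gamma)}$. For large $k$ we have $L\le\beta^{m+2-k}$, so we can take $L_2=\beta^4\Lambda^{1/(1-\gamma)}$. Letting $k\to\infty$ and then $\epsilon\to0$, the consistency is at least
\[
c\cdot\max\left\{1,\ \frac{c\,G_\Lambda(s_j)^{1/\beta}}{\beta\,U_{L_2}(s_{j-1})}\right\}
\]
for every $j$. As $r\downarrow4$, the difference between this expression and~\eqref{eq:lower} tends to 0, uniformly over $s_{j-1},s_j\in[0,1]$. The theorem follows from the definition of $Q_N$.
\end{proof}

\section{Conclusion}

A robust schedule has a limited capacity to move its completion times, and it spends some of that capacity when it follows a prediction. Measuring it by the reserve gave us the exact value of late and revised predictions at robustness 4 and in the limit $r\downarrow4$, and the order of the loss for each fixed $r>4$.

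The exact consistency for fixed $r>4$ remains open. There, the contract running at the time of an announcement is no longer negligible, and an optimal policy may need to abort it. It would also be interesting to know how much notice the randomized schedules of~\cite{ZDDPA} require, and to study late predictions when several problem instances share the processor.

\end{document}
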